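\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\title{Sharp constants for maxima of weighted Rademacher sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Abs}[1]{\left|#1\right|}
\newcommand{\Set}[1]{\left\{#1\right\}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}

\begin{document}
\maketitle

\begin{abstract}
For independent random signs $\epsilon_{ij}$ and arbitrary weights $a\in\Rb^n$, we show that
\[
\Eb\max_{1\le j\le p}\Abs{\sum_{i=1}^n a_i\epsilon_{ij}}\ge
\max\Set{\langle a,b\rangle:\ \|b\|_\infty\le\frac{255}{256},\ \|b\|_2\le\sqrt{\frac{\log(2p)}{2\log2}}}.
\]
The case of equal weights is a recent theorem of Chang, whose proof is computer-assisted; ours is not. We also find every pair of constants, the first exceeding $1/2$, for which such a bound holds. All constraints on the pair come from $a=(1,1)$.
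\end{abstract}

\section{Introduction}
Given independent Rademacher variables $\epsilon_{ij}$, a vector $a\in\Rb^n$ and $c,r>0$, write
\[
M_p(a)=\Eb\max_{1\le j\le p}\Abs{\sum_{i=1}^n a_i\epsilon_{ij}},\qquad
K(a;c,r)=\max\Set{\langle a,b\rangle:\|b\|_\infty\le c,\ \|b\|_2\le r}.
\]
By duality, $K(a;c,r)$ is the infimum of $c\|a'\|_1+r\|a''\|_2$ over $a=a'+a''$. The sub-Gaussian maximal inequality therefore gives $M_p(a)\le K(a;1,\sqrt{2\log(2p)})$. The tail estimates of \citet{MS} imply a converse,
\begin{equation}\label{eq:weighted}
M_p(a)\ge K\bigl(a;c,C\sqrt{\log(2p)}\bigr),\qquad n,p\ge1,\quad a\in\Rb^n,
\end{equation}
for some absolute constants $c,C>0$. Geometrically, the expected symmetric convex hull of $p$ random sign vectors contains the intersection of a cube and a ball. High-probability inclusions of this kind, with non-sharp constants, are due to \citet{GH} and \citet{LPRT}.

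For $a_i\equiv1/n$, inequality \eqref{eq:weighted} reads
\begin{equation}\label{eq:flat}
\Eb\max_{1\le j\le p}\Abs{\frac1n\sum_{i=1}^n\epsilon_{ij}}\ge\min\Set{c,\,C\sqrt{\log(2p)/n}},\qquad n,p\ge1.
\end{equation}
\citet{OP} gave explicit bounds for the one-sided analogue. \citet{Chang} proved \eqref{eq:flat} with $(c,C)=(255/256,\,1/\sqrt{2\log2})$, using interval arithmetic for $n\le276$, and showed that this pair is maximal. For general weights and $p=1$, one has the sharp inequality of \citet{Szarek},
\begin{equation}\label{eq:szarek}
M_1(a)\ge\|a\|_2/\sqrt2 .
\end{equation}

We prove a common extension of these two results: Chang's constants are valid for all weights (Theorem~\ref{thm:main}). We then describe all pairs $(c,C)$ with $c>1/2$ that are valid in \eqref{eq:weighted} or in \eqref{eq:flat} (Theorem~\ref{thm:pairs}), and gain a factor tending to $\sqrt2$ for large $p$ (Proposition~\ref{prop:large}).

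\section{Main results}
\begin{theorem}\label{thm:main}
For all $n,p\ge1$ and $a\in\Rb^n$,
\[
\Eb\max_{1\le j\le p}\Abs{\sum_{i=1}^n a_i\epsilon_{ij}}\ge K\left(a;\ \frac{255}{256},\ \sqrt{\frac{\log(2p)}{2\log2}}\right).
\]
\end{theorem}

Equality holds for $a=(1,1)$ and $p\in\{1,8\}$. Equal weights give Theorem~2.1 of \citet{Chang}, and $p=1$ gives \eqref{eq:szarek}. Convexity alone does not lead from equal to general weights. For $a_1\ge\dots\ge a_n\ge0$ it turns \eqref{eq:flat} into the lower bound $\max_m(a_1+\dots+a_m)\min\{c,C\sqrt{\log(2p)/m}\}$. When $a_i=i^{-1/2}$ and $p$ is fixed, this stays bounded, while the bound in Theorem~\ref{thm:main} grows like $\sqrt{\log n}$.

Chang's pair is the first of an infinite sequence of maximal pairs. Put
\[
c_k=1-2^{-k}\quad(k\ge8),\qquad C_8=\frac1{\sqrt{2\log2}},\qquad C_k=c_{k-1}\sqrt{\frac{2}{\log(2k-2)}}\quad(k\ge9).
\]

\begin{theorem}\label{thm:pairs}
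For $c>1/2$ and $C>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] Inequality \eqref{eq:weighted} holds for all $n$, $p$ and $a$.
\item[(ii)] Inequality \eqref{eq:flat} holds for all $n$ and $p$.
\item[(iii)] Inequality \eqref{eq:flat} holds for $n=2$ and all $p$.
\item[(iv)] There is an integer $k\ge8$ with $c\le c_k$ and $C\le C_k$.
\end{enumerate}
\end{theorem}

We do not treat the range $c\le1/2$. The restriction $C\le C_8$ is caused by small $p$, and for large $p$ more is true.

\begin{proposition}\label{prop:large}
For all $n,p\ge1$, $a\in\Rb^n$ and $r>0$,
\[
M_p(a)\ge\bigl(1-2^{r^2}/p\bigr)K(a;1,r).
\]
The base $2$ cannot be lowered.
\end{proposition}

For instance, when $p>256$ the left side of \eqref{eq:flat} is at least $\frac{255}{256}\min\{1,\sqrt{(\log_2p-8)/n}\}$. This dominates Chang's bound for every $n$ once $p\ge2^{18}$, and the ratio of the square-root terms tends to $\sqrt2$.

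The summands need not be signs, and the columns need not have a common law.

\begin{proposition}\label{prop:array}
Let $X_{ij}$ be independent, symmetric and integrable, and let $a^{(j)}=(\Eb|X_{ij}|)_{i\le n}$. For every $k\ge8$,
\[
\Eb\max_{1\le j\le p}\Abs{\sum_{i=1}^nX_{ij}}\ge\frac1p\sum_{j=1}^pK\bigl(a^{(j)};c_k,C_k\sqrt{\log(2p)}\bigr).
\]
\end{proposition}

Binomial estimates are unavailable for unequal weights. The following comparison takes their place.

\begin{proposition}\label{prop:stein}
Let $S=\sum_ia_i\epsilon_{i1}$ with $\|a\|_\infty\le1$ and $\|a\|_2^2=s$. For $|t|<s$,
\[
\Eb|S-t|\ge\Lambda_s(t):=\Eb|\gamma-\gamma'|,
\]
where $\gamma,\gamma'$ are independent gamma variables with unit scale and shapes $(s+t)/2$ and $(s-t)/2$. Equality holds if all $a_i$ equal $1$ and $s-t$ is an even integer.
\end{proposition}

The case $t=0$ is due to \citet{Haagerup}; see \citet{Xie} for a recent refinement of that case. Our proof uses the method of \citet{Stein}. \citet{Yu} applied the Gaussian Stein equation to $\Eb|S|$. We use instead an equation adapted to the simple random walk, for which the error term has a fixed sign.

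\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:main}}
Set $M_0=0$. Since $2\max\{|x|,|y|\}=|x+y|+|x-y|$, inequality \eqref{eq:szarek} applied to $(a,a)\in\Rb^{2n}$ gives
\begin{equation}\label{eq:two}
M_q(a)\ge M_2(a)\ge\|a\|_2,\qquad q\ge2.
\end{equation}
We need two lemmas, proved in Appendix~\ref{app:lemmas}. The first is derived from Proposition~\ref{prop:stein} and handles small weights. It involves the nondecreasing function
\[
\theta(s)=\min\Set{0.85\,s,\ \frac{e\,s\log(s+3)}{s+3},\ 4}.
\]

\begin{lemma}\label{lem:small}
Let $\|y\|_\infty\le1$ and $\|y\|_2^2=s>0$. Then
\begin{equation}\label{eq:AD}
M_q(y)\ge A-\frac{D}{q+1}\qquad\text{for all }q\ge0,
\end{equation}
with $(A,D)=(s,\,s2^{s-1}/\theta(s))$. One may also take $(A,D)=(2,2)$ if $s=2$, and $(A,D)=(3.28,4)$ if $s=4$.
\end{lemma}

The second lemma removes large weights. Fix $p$, and for $i,m\ge1$ put
\[
\xi_i=1-2(1-2^{1-i})^p\ge1-2\exp(-p2^{1-i}),\qquad
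R_m(y)=2\,\Eb\bigl[M_Q(y)\mathbf 1\{Q\text{ even}\}\bigr],
\]
where $Q\sim\mathrm{Bin}(p,2^{-m})$. Let $R_0=M_p$. Note that $\xi_1=1$ and $\xi_2=1-2^{1-p}$.

\begin{lemma}\label{lem:large}
If $a_1,\dots,a_n\ge0$ and $1\le m\le n$, then
\begin{equation}\label{eq:split}
M_p(a)\ge\sum_{i=1}^m\xi_ia_i+R_m(a_{m+1},\dots,a_n).
\end{equation}
For every vector $y$ and $m\ge1$,
\begin{equation}\label{eq:R2}
R_m(y)\ge\xi_{m+1}\|y\|_2 .
\end{equation}
If $y$ satisfies \eqref{eq:AD} with $A,D\ge0$, then $R_m(y)\ge A-2^mD/(p+1)$.
\end{lemma}

Together the lemmas give, for $m\ge0$, $\|y\|_\infty\le1$ and $s=\|y\|_2^2>0$,
\begin{equation}\label{eq:Rs}
R_m(y)\ge s\left(1-\frac{2^{s+m-1}}{\theta(s)(p+1)}\right).
\end{equation}
If $\|y\|_\infty\le1/\sqrt2$ and $v=\|y\|_2^2$, we may apply \eqref{eq:Rs} to $\sqrt2\,y$. This shows that
\begin{equation}\label{eq:crit}
R_m(y)\ge v\qquad\text{whenever}\qquad\theta(2v)(p+1)2^{1-m}\ge(2+\sqrt2)\,4^v .
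\end{equation}
We shall use $2+\sqrt2<3.415$ and
\begin{equation}\label{eq:theta}
\theta(s)\ge0.848\,s\ \ (s\le2.4),\qquad\theta(\log_218)>3.11,\qquad\theta(\log_222)>3.26,\qquad\theta(5)>3.53.
\end{equation}

Write $B=\frac12\log_2(2p)$ and $r=\sqrt B$. The theorem is trivial for a single weight, so assume that $n\ge2$ and $a_1\ge\dots\ge a_n>0$.

\paragraph{Case 1. $p\le7$.}
We prove the stronger bound $M_p(a)\ge K(a;1,r)$. For $p\le2$ it follows from \eqref{eq:szarek} and \eqref{eq:two}. Let $3\le p\le7$, normalize $\|a\|_2=1$, and put $z=a_1$. Then $K(a;1,r)\le r$. The numerical values used in this case are listed in Table~\ref{tab:small}.

If $z\le1/2$, Lemma~\ref{lem:small} with $y=2a$ and $s=4$ gives
\begin{equation}\label{eq:four}
M_p(a)\ge1.64-\frac2{p+1}>r .
\end{equation}
This inequality also holds for $p=8$.

For any $z$, \eqref{eq:split} and \eqref{eq:R2} give $M_p(a)\ge f_p(z):=z+\xi_2\sqrt{1-z^2}$. If $z\ge1/r$, then
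\[
K(a;1,r)\le\max_{0\le x\le1}\Set{zx+\sqrt{(1-z^2)(r^2-x^2)}}=z+\sqrt{(1-z^2)(r^2-1)}\le f_p(z),
\]
because the expression in braces increases up to $x=rz$, and $r^2-1\le\xi_2^2$. The last inequality of the display also gives $f_p(1/r)\ge r$. Put $z_p=1/2$ for $p\le6$ and $z_7=1/\sqrt3$. Then $f_p(z_p)>r$, so $f_p\ge r$ on $[z_p,1/r]$ by concavity.

There remains $p=7$ with $1/2\le z\le1/\sqrt3$. Here $y=(a_2,\dots,a_n)$ satisfies $\|y\|_\infty^2\le\|y\|_2^2/2$. Lemma~\ref{lem:small} with $s=2$, rescaled, and Lemma~\ref{lem:large} give
\[
M_7(a)\ge z+\tfrac34\sqrt{2(1-z^2)}.
\]
The right side is concave and exceeds $1.41>r$ at both endpoints.

\medskip
From now on $p\ge8$, so $B\ge2$. Let $c=255/256$. The maximum defining $K(a;c,r)$ is attained at a vector $b_i=\min\{c,\mu a_i\}$ with $\mu>0$, for which either $\|b\|_2=r$ or all $b_i$ equal $c$. After rescaling $a$, we have
\begin{equation}\label{eq:b}
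b_i=\min\{c,a_i\},\qquad\|b\|_2^2\le B,
\end{equation}
and we must show $M_p(a)\ge\langle a,b\rangle$. With the proof of Theorem~\ref{thm:pairs} in mind, we note that Cases 3 and 4 use only \eqref{eq:b}, the bounds $255/256\le c\le1$, and the conditions
\begin{equation}\label{eq:cap}
b_1+b_2\le1+\xi_2,\qquad\qquad b_i\le\xi_i\ \text{ whenever } i\ge3\text{ and }b_i>255/256.
\end{equation}
Both conditions are immediate for $c=255/256$.

\paragraph{Case 2. $p\ge8$ and $b_1\le1/\sqrt2$.}
Here $a=b$ and $\|a\|_2^2=B$. For $p=8$ we have $a_1\le\|a\|_2/2$, and \eqref{eq:four} applies. For $p\ge9$, by \eqref{eq:crit} with $m=0$, it is enough that
\[
\theta(\log_2(2p))\,(1+1/p)\ge2+\sqrt2 .
\]
By \eqref{eq:theta}, the left side exceeds $3.11\cdot\frac{11}{10}$ for $p=9,10$, exceeds $3.26\cdot\frac{16}{15}$ for $11\le p\le15$, and exceeds $3.53$ for $p\ge16$. Each of these numbers is larger than $3.42$.

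\paragraph{Case 3. $p\ge8$ and $b_1>1/\sqrt2\ge b_2$.}
Here $a_i=b_i$ for $i\ge2$. Put $w=\sum_{i\ge2}b_i^2$, and let $\tau\in(0,1]$ be maximal subject to $v:=\tau^2w\le B-7/8$. We claim that $y=\tau(a_2,\dots,a_n)$ satisfies $R_1(y)\ge v$.

For $v\le0.9$ this follows from \eqref{eq:R2}, as $\xi_2\ge127/128$. For $0.9\le v\le1.2$, convexity gives $4^v\le4.4v$, and so
\[
\theta(2v)(p+1)\ge9\cdot1.696\,v>(2+\sqrt2)4^v.
\]
For $v\ge1.2$ we have $\theta(2v)\ge2.035$ and $p=4^B/2\ge2^{3/4}4^v$, and $2.035\cdot2^{3/4}>3.42$. In these two ranges \eqref{eq:crit} proves the claim.

By \eqref{eq:split} and homogeneity, $M_p(a)\ge a_1+\tau w$. Hence
\[
M_p(a)-\langle a,b\rangle\ge b_1(1-b_1)-(1-\tau)w .
\]
This is nonnegative if $\tau=1$. Otherwise $\tau^2=(B-7/8)/w\ge(B-7/8)/(B-1/2)\ge3/4$, and
\[
(1-\tau)w=\frac{w-B+7/8}{1+\tau}\le0.54\left(\frac78-b_1^2\right)<b_1(1-b_1).
\]
The last step holds because $x-0.46x^2$ increases on $[0,1]$ and exceeds $0.477$ at $x=1/\sqrt2$.

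\paragraph{Case 4. $p\ge8$ and $b_2>1/\sqrt2$.}
Put $w=\sum_{i\ge3}b_i^2$, and let $\tau\in(0,1]$ be maximal subject to $\tau^2w\le B-1.6$. Set $d_i=\tau b_i$ for $i\ge3$. Let $m$ be the last index with $d_m>1/\sqrt2$, and let $m=2$ if there is none.

If $\tau<1$, then $b_1^2+b_2^2<1.6$, so $b_2<c$ and $a_i=b_i$ for all $i\ge2$. If $\tau=1$, then $b_i\le1/\sqrt2<c$ for $i>m$. In both situations $y:=(d_i)_{i>m}=\tau(a_i)_{i>m}$. Put $v=\|y\|_2^2$. We use two elementary inequalities, checked in Appendix~\ref{app:num}:
\begin{align}
\chi_1(d)&:=1-2\exp\bigl(-2^{0.2+2d^2}\bigr)\ge d,&&0\le d\le0.95,\label{eq:chi1}\\
\chi_2(d)&:=1-2\exp\bigl(-2^{6d^2-3}\bigr)\ge d,&&0.95\le d\le255/256.\label{eq:chi2}
\end{align}

First we show that $\xi_i\ge d_i$ for $3\le i\le m$. We have $B\ge1.6+(i-3)/2+d_i^2$, and also $B\ge id_i^2$. Therefore
\[
\log_2(p2^{1-i})=2B-i\ge\max\{0.2+2d_i^2,\ 6d_i^2-3\},
\]
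and $\xi_i\ge\max\{\chi_1(d_i),\chi_2(d_i)\}$. This suffices if $d_i\le255/256$. Otherwise \eqref{eq:cap} gives $d_i\le b_i\le\xi_i$.

Next we show that $R_m(y)\ge v$. From $B\ge1.6+(m-2)/2+v$ we get $p2^{-m}\ge2^{0.2+2v}$. If $v\le0.9$, then \eqref{eq:R2} and \eqref{eq:chi1} give $R_m(y)\ge\chi_1(\sqrt v)\sqrt v\ge v$. If $v\ge0.9$, then $\theta(2v)\ge1.52$ and $1.52\cdot2^{1.2}>3.49$, so \eqref{eq:crit} applies.

Inserting both estimates into \eqref{eq:split}, we obtain
\[
M_p(a)\ge a_1+\xi_2a_2+\tau\sum_{i\ge3}a_ib_i .
\]
If $\tau=1$, then by \eqref{eq:cap},
\[
M_p(a)-\langle a,b\rangle\ge(a_1-a_2)(1-b_1)+a_2(1+\xi_2-b_1-b_2)\ge0.
\]
If $\tau<1$, then $\tau^2=(B-1.6)/w\ge(B-1.6)/(B-1)\ge0.4$, so that
\[
(1-\tau)w=\frac{w-B+1.6}{1+\tau}\le\frac58\,(1.6-b_1^2-b_2^2).
\]
Since $a_1\ge b_1$, $a_i=b_i$ for $i\ge2$, and $\xi_2\ge1-2^{-7}$, it follows that
\[
M_p(a)-\langle a,b\rangle\ge\sum_{i=1}^2\left(b_i-\frac38b_i^2\right)-1-2^{-7}\ge\sqrt2-\frac38-1-2^{-7}>0.
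\]
The four cases are exhaustive, and the theorem follows.\qed

\subsection{Proof of Proposition~\ref{prop:stein}}
We may assume that $0\le a_i\le1$. For $x<s$ define the convex functions
\[
U(x)=\int_0^\infty\frac{e^{xu}}{\cosh^su}\,du,\qquad V(x)=\int_0^\infty\frac{e^{xu}\tanh u}{\cosh^su}\,du .
\]
Integration by parts gives $sV(x)=1+xU(x)$. Put $J=U(t)+U(-t)$, $\alpha=sV(-t)/J$ and $\beta=sV(t)/J$. Then $\alpha,\beta>0$ and
\[
\beta-\alpha=t,\qquad\alpha U(t)+\beta U(-t)=1,\qquad\alpha V(t)=\beta V(-t).
\]
The last two identities show that the following definition is consistent at $x=t$:
\[
(g(x),\psi(x))=\begin{cases}(\alpha U(x),\ \alpha V(x)),&x\le t,\\ (1-\beta U(-x),\ \beta V(-x)),&x\ge t.\end{cases}
\]
On both half-lines,
\begin{equation}\label{eq:steineq}
xg(x)-s\psi(x)=(x-t)_+-\alpha .
\end{equation}

We claim that for $0\le h\le1$ and every $y\in\Rb$,
\[
\Delta_h(y):=g(y+h)-g(y-h)-h\{\psi(y+h)+\psi(y-h)\}\ge0 .
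\]
Concavity of $\tanh$ on $[0,\infty)$ gives
\[
\kappa_h(u):=\frac{\sinh(hu)-h\tanh u\,\cosh(hu)}{\cosh^su}\ge0,\qquad u\ge0.
\]
For $y\le t-h$ we have $\Delta_h(y)=2\alpha\int_0^\infty e^{yu}\kappa_h(u)\,du\ge0$. For $y\ge t+h$ we have $\Delta_h(y)=2\beta\int_0^\infty e^{-yu}\kappa_h(u)\,du\ge0$. On $[t-h,t+h]$,
\[
\Delta_h(y)=1-\beta\,(U+hV)(-y-h)-\alpha\,(U+hV)(y-h).
\]
This is concave in $y$ and nonnegative at both endpoints, which proves the claim.

Let $S_i=S-a_i\epsilon_{i1}$. Take expectations in \eqref{eq:steineq} and average the $i$th term over $\epsilon_{i1}$ first. This gives
\[
\Eb(S-t)_+-\alpha=\sum_i\Eb\bigl[a_i\epsilon_{i1}g(S)-a_i^2\psi(S)\bigr]=\frac12\sum_ia_i\,\Eb\Delta_{a_i}(S_i)\ge0 .
\]
Thus $\Eb|S-t|=2\Eb(S-t)_++t\ge\alpha+\beta$. If all $a_i$ equal $1$ and $s-t$ is even, then $|S_i-t|\ge1$ by parity. Since $\kappa_1=0$, equality holds in that case.

To identify $\alpha+\beta$, let $Z$ have density $e^{tu}/(J\cosh^su)$ on $\Rb$, and put $\zeta=\tanh Z$. Then $\alpha=s\Eb\zeta_-$ and $\beta=s\Eb\zeta_+$. With $x=(s-t)/2$, the density of $\zeta$ is
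\begin{equation}\label{eq:density}
\frac{2^{1-s}\,\Gamma(s)}{\Gamma(x)\Gamma(s-x)}\,(1+z)^{s-x-1}(1-z)^{x-1},\qquad|z|<1.
\end{equation}
This is the law of $(\gamma-\gamma')/(\gamma+\gamma')$, which is independent of $\gamma+\gamma'$. Hence $\alpha+\beta=s\Eb|\zeta|=\Lambda_s(t)$.\qed

\appendix
\section{Proofs of Auxiliary Results}
\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Clearly (i) implies (ii), and (ii) implies (iii). Statement (iii) says that
\[
1-2^{-p}\ge\min\Set{c,\,C\sqrt{\log(2p)/2}},\qquad p\ge1.
\]
Taking $p$ large shows that $c<1$. Let $k\ge8$ be minimal with $c\le c_k$. If $k=8$, the choice $p=1$ gives $C\le C_8$, because $c>1/2$. If $k\ge9$, the choice $p=k-1$ gives $C\le C_k$. Thus (iv) holds.

It remains to prove \eqref{eq:weighted} for $(c_k,C_k)$ with $k\ge9$. The sequence $C_k$ is decreasing. Indeed, $C_9=c_8C_8$, and for $k\ge9$,
\[
\frac{c_k^2}{c_{k-1}^2}\le1+2^{2-k}<1+\frac1{k\log(2k)}\le\frac{\log(2k)}{\log(2k-2)}.
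\]
In particular, Case 1 above covers $p\le7$. For $p\ge8$, rescale $a$ so that the maximizer in $K(a;c_k,C_k\sqrt{\log(2p)})$ satisfies \eqref{eq:b} with $c=c_k$. If $b_1\le255/256$, Theorem~\ref{thm:main} gives $M_p(a)\ge\langle a,b\rangle$. Otherwise we are in Case 3 or Case 4, and only \eqref{eq:cap} has to be checked.

If $p\ge k$, then $b_1+b_2\le2c_k\le1+\xi_2$. If $8\le p<k$, then
\[
b_1+b_2\le\sqrt2\,\|b\|_2\le C_{p+1}\sqrt{2\log(2p)}=1+\xi_2.
\]
Now let $i\ge3$ and $b_i>255/256$. Then $0.992\,i\le\|b\|_2^2\le2\log(2p)/\log(2k-2)$. Since $k\ge9$,
\[
p2^{1-i}\ge\left(\frac{(2k-2)^{0.496}}2\right)^{i}\ge\frac{(2k-2)^{1.488}}8\ge0.96\,(k-1)\ge(k+1)\log2 .
\]
Hence $\xi_i\ge1-2^{-k}\ge b_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
We may assume that $\delta:=2^{r^2}/p<1$, so $p\ge2$. As before, order and rescale the weights so that the maximizer is $b_i=\min\{1,a_i\}$. Let $m$ be the number of indices with $a_i\ge1$, and put $y=(a_i)_{i>m}$ and $s=\|y\|_2^2$. Then $m+s\le r^2$ and $K(a;1,r)=\sum_{i\le m}a_i+s$.

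For $i\le m+1$ we have $\xi_i\ge1-2e^{-1/\delta}\ge1-\delta$. If $s\le1$, then \eqref{eq:R2}, or \eqref{eq:two} when $m=0$, gives $R_m(y)\ge(1-\delta)s$. If $s\ge1$, then $\theta(s)>1/2$, and \eqref{eq:Rs} gives the same bound. This proves the inequality for $m=0$, and \eqref{eq:split} proves it for $m\ge1$.

Suppose that $2$ could be replaced by $\rho\in(1,2)$. Taking $a_i\equiv1$, $r^2=n$ and $p=\lceil n\rho^n\rceil$, we would get $M_p(a)/n\to1$. But the maximum exceeds $(1-2\eta)n$ with probability at most $2p\,2^{-n}\sum_{l\le\eta n}\binom nl$. This tends to $0$ for small fixed $\eta>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:array}]
The array $(X_{ij})$ has the law of $(\epsilon_{ij}|X_{ij}|)$, where the signs are independent of the $X_{ij}$. By Jensen's inequality, we may replace $|X_{ij}|$ by its mean. Let $G_j$ be the distribution function of $|\sum_ia^{(j)}_i\epsilon_{ij}|$. As in \citet{Sen}, the arithmetic--geometric mean inequality reduces the problem to identically distributed columns:
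\[
\int_0^\infty\Bigl(1-\prod_jG_j\Bigr)\ge\frac1p\sum_j\int_0^\infty(1-G_j^p)=\frac1p\sum_jM_p(a^{(j)}).
\]
Now apply Theorem~\ref{thm:pairs}.
\end{proof}

\section{Proofs of the Lemmas}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $S=\sum_iy_i\epsilon_{i1}$. Each of the three pairs satisfies $A\le D$; for the first, note that $0.85s\le2^{s-1}$. We shall prove that
\begin{equation}\label{eq:stoploss}
\Eb(|S|-t)_+\ge\frac{(A-t)_+^2}{2D},\qquad t\ge0 .
\end{equation}
This implies \eqref{eq:AD}, as follows. The right side of \eqref{eq:stoploss} equals $\Eb(W-t)_+$, where $W=(A-D\omega)_+$ and $\omega$ is uniform on $[0,1]$. Since $\max\{x,t\}=t+(x-t)_+$, we may replace the $q$ copies of $|S|$ by independent copies of $W$, one at a time, without increasing the expected maximum. Thus $M_q(y)\ge A-D\,\Eb\min_{j\le q}\omega_j=A-D/(q+1)$ for $q\ge1$. For $q=0$ the bound is just $A\le D$.

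\paragraph{General $s$.}
Let $0\le t<s$ and $x=(s-t)/2\in(0,s/2]$. The proof of Proposition~\ref{prop:stein} gives $\Eb(|S|-t)_+\ge2s\Eb\zeta_-$. By \eqref{eq:density}, this reads
\begin{equation}\label{eq:Psi}
\Eb(|S|-t)_+\ge2^{2-s}\Psi,\qquad\Psi=H(x)\,\Eb(1+Y)^{x-1},\qquad H(x)=\frac{\Gamma(s+1)}{\Gamma(x)\Gamma(s-x+2)},
\end{equation}
where $Y\sim\mathrm{Beta}(2,s-x)$ has mean $2/(s-x+2)$. It suffices to show that $\Psi\ge x^2\theta(s)/s$. The function $H$ is log-concave, with $H(1)=1$ and $H(2)=H(s)=s$.

Suppose that $x\le1$. Log-convexity of $\Gamma$ gives $\Gamma(x)\le1/x$ and $\Gamma(s-x+2)\le(s+1)^{1-x}\Gamma(s+1)$. Jensen's inequality gives $\Eb(1+Y)^{x-1}\ge(1+\frac2{s+1})^{x-1}$. Using $e^z\ge ez$, we get
\begin{equation}\label{eq:top}
\Psi\ge x(s+3)^{x-1}\ge\frac{e\log(s+3)}{s+3}\,x^2 .
\end{equation}

Suppose that $1\le x\le2$. Then $H(x)\ge s^{x-1}$ and $\Eb(1+Y)^{-1}\le1-\Eb Y/2\le s/(s+1)$. By Jensen's inequality,
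\[
\Psi\ge s^{x-1}\bigl(\Eb(1+Y)^{-1}\bigr)^{1-x}\ge(s+1)^{x-1}\ge(2x+1)^{x-1}.
\]
The function $f(x)=(x-1)\log(2x+1)-2\log x$ is convex, with $f(4/3)>-0.143$ and $-0.019<f'(4/3)<0$. Hence $f>-0.156>\log0.85$ on $[1,2]$, and $\Psi\ge0.85x^2$.

Finally, if $2\le x\le s/2$, then $\Psi\ge H(x)\ge s\ge4x^2/s$.

\paragraph{The values $s=2$ and $s=4$.}
The characteristic function of $\gamma-\gamma'$ at $u=\tan\phi$ is $e^{it\phi}\cos^s\phi$. The identity $|z|=\frac2\pi\int_0^\infty(1-\cos uz)u^{-2}\,du$ therefore gives
\[
\Lambda_s(t)=\frac2\pi\int_0^{\pi/2}\frac{1-\cos^s\phi\,\cos(t\phi)}{\sin^2\phi}\,d\phi .
\]
This remains valid at $t=s$, with $\gamma'=0$ and $\Lambda_s(s)=s$. The map $z\mapsto\cos(\phi\sqrt z)$ is convex while $\phi\sqrt z\le\pi$. Hence $\Lambda_s(t)$ is a concave function of $t^2$ for $0\le t\le2$.

The equality case of Proposition~\ref{prop:stein} gives $\Lambda_2(0)=1$, $\Lambda_4(0)=3/2$ and $\Lambda_4(2)=9/4$. So for $0\le t\le2$,
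\[
\Lambda_2(t)-t\ge\frac{(2-t)^2}4,\qquad\Lambda_4(t)-t\ge\frac32-t+\frac{3t^2}{16}\ge\frac{(3.28-t)^2}8 .
\]
In the last step the difference is $0.1552-0.18t+t^2/16$, which has negative discriminant. As $\Eb(|S|-t)_+=\Eb|S-t|-t$, this proves \eqref{eq:stoploss} except when $s=4$ and $2<t<3.28$.

In that range $0.36<x<1$. By \eqref{eq:Psi} and \eqref{eq:top}, we need $x7^{x-1}\ge2(x-0.36)^2$. The ratio of the left side to the right side has logarithmic derivative
\[
\log7+\frac1x-\frac2{x-0.36}\le\log7-\frac{1.36}{0.64}<0,
\]
and the ratio exceeds $1$ at $x=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Let $T_1,T_2,\dots$ be independent Rademacher sums with weight vector $y$, and let $G$ be the distribution function of $|T_1|$. Put $\mu_0=0$. For $q\ge1$, symmetry gives
\[
\mu_q:=\Eb\max_{j\le q}T_j=\int_0^\infty\left[1-\Bigl(\frac{1+G}2\Bigr)^q-\Bigl(\frac{1-G}2\Bigr)^q\right]=2^{1-q}\sum_{l\text{ even}}\binom qlM_l(y).
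\]
Thus $\mu_q\ge0$. By binomial thinning, $\Eb\mu_N=R_m(y)$ when $N\sim\mathrm{Bin}(p,2^{1-m})$.

Take $y=(a_{m+1},\dots,a_n)$. After multiplying column $j$ by $\epsilon_{1j}$, we may assume that the first row consists of ones. The other entries are still independent signs. Let $(\eta_1,\dots,\eta_m)$ be the lexicographically largest of the strings $(\epsilon_{1j},\dots,\epsilon_{mj})$, and let $L$ be the number of columns that begin with it. Restricting the maximum to these columns and conditioning on the first $m$ rows, we get
\[
M_p(a)\ge\sum_{i\le m}a_i\Eb\eta_i+\Eb\mu_L .
\]
If some column begins with $i$ ones, then $\eta_i=1$. Hence $\Eb\eta_i\ge\xi_i$. Let $N\sim\mathrm{Bin}(p,2^{1-m})$ count the columns that begin with $m$ ones. Then $L=N$ whenever $N\ge1$, so $\mu_L\ge\mu_N$. This proves \eqref{eq:split}.

Next, $2\Pb(Q\text{ even})=1+(1-2^{1-m})^p\ge1$. By \eqref{eq:two}, $R_m(y)\ge(1-2\Pb(Q=0))\|y\|_2$, which is \eqref{eq:R2}. The last assertion follows from $2\Pb(Q\text{ even})\ge1$ and
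\[
2\,\Eb\frac{\mathbf1\{Q\text{ even}\}}{Q+1}=\frac{2^{m+1}}{p+1}\,\Pb\bigl(\mathrm{Bin}(p+1,2^{-m})\text{ is odd}\bigr)\le\frac{2^m}{p+1}.\qedhere
\]
\end{proof}

\section{Numerical Values for Section~3.1}\label{app:num}
The functions $\chi_1$ and $\chi_2$ are increasing. Rounding down, we have
\[
\begin{array}{c|ccccccccc}
d&0&0.36&0.49&0.59&0.68&0.77&0.85&0.91&0.94\\\hline
\chi_1(d)&0.365&0.494&0.597&0.689&0.774&0.853&0.912&0.946&0.959
\end{array}
\]
Each value exceeds the next argument, and the last exceeds $0.95$. This proves \eqref{eq:chi1}. Likewise, $\chi_2(0.95)>0.99$ and $\chi_2(0.99)>0.998$ prove \eqref{eq:chi2}.

\begin{table}[htbp]
\centering
\caption{Values for Case 1. The rows $r$ and $r^2-1$ are rounded up, and the others down.}
\label{tab:small}
\begin{tabular}{lllllll}
\toprule
$p$&3&4&5&6&7&8\\
\midrule
$r$&1.1369&1.2248&1.2888&1.33884&1.3798&1.4143\\
$1.64-2/(p+1)$&1.14&1.24&1.3066&1.3542&1.39&1.4177\\
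$f_p(z_p)$&1.1495&1.2577&1.3118&1.33896&1.3810&\\
\midrule
$r^2-1$&0.293&0.5&0.661&0.793&0.904&\\
$\xi_2^2$&0.562&0.765&0.878&0.938&0.968&\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
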